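# On-Policy Model Errors: A Short Proof and the Sharp Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy corrections (OPC) anchor the predictions of a learned model to trajectories recorded on the real environment. Fröhlich et al. (2022) bound the resulting error in expected return by the policy's variance and three Lipschitz constants, using twelve supporting results. In this paper, we replace that argument with one application of Jensen's inequality and one scalar recursion. The published inequality turns out to be false for some Lipschitz constants, so it cannot be proved verbatim. We prove it, without its dimension factor, for every choice of these constants for which it is valid, and give one-dimensional counterexamples for all other choices. For arbitrary constants, the same proof yields a corrected bound under the original assumptions, and we show that this bound is the exact worst case.

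## 1 Introduction

Model-based reinforcement learning (MBRL) saves interactions with the environment by evaluating policies on a learned model. The price is that prediction errors accumulate along a rollout (Asadi et al., 2018; Janner et al., 2019). Fröhlich et al. (2022) address this problem with OPC, which follows a recorded trajectory and asks the model only for the deviation from it. Their main result, Theorem 1, states that the error in expected return is at most a multiple of the policy's standard deviation, however inaccurate the model is.

Their proof compares marginal distributions in the Wasserstein distance. It draws on Kantorovich–Rubinstein duality, a convolution inequality, an interchange of infimum and integral, the Gelbrich bound, and a trace inequality for matrix square roots. We show that none of these tools is needed.

**Contributions** Our main contribution is an elementary proof of the on-policy error bound (Theorem 1, proved in Appendix A.1). It gives the growth rate $\max\{1,L_f\sqrt{1+L_\pi^2}\}$, where $L_f$ and $L_\pi$ are the Lipschitz constants of the model and the policy. The published rate is $\sqrt{L_f^2+L_\pi^2}$. Whenever the published rate is at least ours, the published theorem follows. Whenever it is smaller, the published theorem is false, apart from trivial cases (Proposition 1). We also show that our bound cannot be improved (Proposition 2). The proof of Theorem 1 uses neither proposition.

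**Related Work** The closest work is Fröhlich et al. (2022), who extend a correction scheme of Abbeel et al. (2006) to stochastic environments. We keep two ideas from their proof: an induction on the mean squared distance between paired rollouts, and the splitting of such a distance into means and variances. Our simplification is that a single pointwise lemma can replace all the transport theory around these ideas. We know of no other proof of their theorem and of no earlier correction.

The lemma is a Euclidean version of a standard fact about Lipschitz Markov decision processes, namely that averaging over a Lipschitz policy preserves Lipschitz continuity (Rachelson & Lagoudakis, 2010; Pirotta et al., 2015). Geometric error recursions are also well established. Asadi et al. (2018) derive one for Lipschitz models and show its tightness on linear systems. Fan & Ramadge (2020) treat projected Gaussian policies by a contraction argument, and Timor et al. (2026) compare deterministic rollouts directly, with rate $L_f(1+L_\pi)$. These three works bound the return error by the one-step model error, whereas the bound for OPC involves the policy's variance.

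## 2 Problem Statement and Background

Let $\mathcal S\subseteq\mathbb R^{d_S}$ and $\mathcal A\subseteq\mathbb R^{d_A}$ be the state and action spaces. The environment has transition kernel $p$, initial distribution $\rho$ and reward $r$. We fix a policy $\pi$, a horizon $T\ge1$ and a discount $\gamma\in[0,1]$. Bounds containing $1/(1-\gamma)$ are asserted for $\gamma<1$. The learned model enters only through its mean prediction $\tilde f(s,a)$.

**Paired Rollouts** The generalized OPC-model, which corresponds to infinitely many recorded trajectories, runs a simulated trajectory $(s_t,a_t)$ alongside a random reference trajectory $(\hat s_t,\hat a_t)$ from the environment. Both start at $s_0=\hat s_0\sim\rho$. Given the past, the actions $a_t\sim\pi(\cdot\mid s_t)$ and $\hat a_t\sim\pi(\cdot\mid\hat s_t)$ are drawn independently, and then

$$
\hat s_{t+1}\sim p(\cdot\mid\hat s_t,\hat a_t),\qquad s_{t+1}=\hat s_{t+1}+\tilde f(s_t,a_t)-\tilde f(\hat s_t,\hat a_t).\tag{1}
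$$

This is the update in Algorithm 2 of Fröhlich et al. (2022) and the process analyzed in their proof. The true and simulated returns are

$$
\eta=\mathbb E\sum_{t=0}^T\gamma^t r(\hat s_t,\hat a_t),\qquad \tilde\eta=\mathbb E\sum_{t=0}^T\gamma^t r(s_t,a_t).
$$

For these to be defined, $\mathcal S$ is understood to contain the simulated states, and the true rewards are understood to be integrable.

**Assumptions** All norms are Euclidean, including the one on $\mathcal S\times\mathcal A$. The Wasserstein distance $W_q(\mu,\nu)$ is the infimum of $(\mathbb E\|x-y\|^q)^{1/q}$ over all couplings of $x\sim\mu$ and $y\sim\nu$. We use the hypotheses of the original theorem:

- **(A1)** $\tilde f$ is $L_f$-Lipschitz and $r$ is $L_r$-Lipschitz.
- **(A2)** $W_2(\pi(\cdot\mid s),\pi(\cdot\mid s'))\le L_\pi\|s-s'\|$ for all $s,s'$.
- **(A3)** The covariance $\Sigma_\pi(s)$ of $\pi(\cdot\mid s)$ satisfies $\operatorname{tr}\Sigma_\pi(s)\le\bar\sigma_\pi^2$ for all $s$.

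The original statement leaves the order of the Wasserstein distance open, and its proof uses $W_2$. Appendix A.4 covers the weaker hypothesis with $W_1$.

**The Published Bound** Under these assumptions, Fröhlich et al. (2022, Theorem 1) assert that

$$
|\eta-\tilde\eta|\le\frac{\bar\sigma_\pi}{1-\gamma}\,d_A^{1/4}\,C_1C_2^T\sqrt T,\qquad C_1=\sqrt{2(1+L_\pi^2)}\,L_fL_r,\quad C_2=\sqrt{L_f^2+L_\pi^2}.\tag{2}
$$

## 3 Bounding the On-Policy Error

In this section, we state our bound, determine when it implies (2), and compare the two proofs. Throughout, we write

$$
\lambda=\sqrt{1+L_\pi^2},\qquad K=\lambda L_f,\qquad C_\star=\max\{1,K\}.
$$

### 3.1 Theoretical Analysis

By (1), the environment's transition cancels from the difference $s_{t+1}-\hat s_{t+1}$. Each step therefore multiplies the mean squared difference by at most $K^2$ and adds at most $2L_f^2\bar\sigma_\pi^2$ for the two sampled actions. Summing these contributions leads to the following result.

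**Theorem 1.** *Under (A1)–(A3),*

$$
|\eta-\tilde\eta|\le U_T:=\bar\sigma_\pi C_1\sum_{t=1}^T\gamma^t\Big(\sum_{k=0}^{t-1}K^{2k}\Big)^{1/2},\tag{3}
$$

*and consequently*

$$
|\eta-\tilde\eta|\le\frac{\bar\sigma_\pi}{1-\gamma}\,C_1C_\star^T\sqrt T.\tag{4}
$$

*In particular, if $C_2\ge C_\star$, then (2) holds, even without the factor $d_A^{1/4}$.*

The proof is in Appendix A.1. The theorem confirms the conclusions drawn from (2): the bound does not involve the model's accuracy, and it vanishes for deterministic policies. Since $K^2-C_2^2=L_\pi^2(L_f^2-1)$, the condition $C_2\ge C_\star$ reads

$$
L_f^2+L_\pi^2\ge1\quad\text{and}\quad(L_f\le1\ \text{ or }\ L_\pi=0).
$$

If $\bar\sigma_\pi L_fL_r=0$, both sides of (2) are zero by (3). In all other cases, the condition is necessary.

**Proposition 1.** *Let $L_f,L_r,\bar\sigma_\pi>0$ and $L_\pi\ge0$ satisfy $C_2<C_\star$. Then there are an instance of (A1)–(A3) with $d_S=d_A=1$ and a discount $\gamma\in(0,1)$ such that (2) fails for all sufficiently large $T$.*

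Moreover, no bound in terms of the same parameters is smaller than (3).

**Proposition 2.** *Fix $L_f,L_r,L_\pi,\bar\sigma_\pi\ge0$, $\gamma\in[0,1]$ and $T\ge1$. The supremum of $|\eta-\tilde\eta|$ over all instances of (A1)–(A3), in all dimensions, equals $U_T$.*

Appendices A.2 and A.3 contain the proofs.

### 3.2 Discussion

**Comparison of the Proofs** The original proof bounds the distance between actions through the Gelbrich bound and then estimates a matrix square root, which costs the factor $d_A^{1/4}$. A second chain of lemmas passes from state distributions to state-action distributions and on to rewards. Our Lemma 1 does both jobs: we apply it once to the identity map and once to the reward. It concerns two fixed states, so no coupling has to be selected measurably. We also do not need to write the environment as a deterministic map with additive noise.

**Origin of the Discrepancy** Two steps in Appendix B.4.2 of Fröhlich et al. (2022) explain why $C_2$ differs from $C_\star$. First, the induction for the marginal state distributions omits a factor $L_f^2$ when it inserts the bound on the actions. This produces $L_f^2+L_\pi^2$ in place of $L_f^2+L_f^2L_\pi^2$. Second, the final step bounds every term of a geometric sum by the highest power, which requires a ratio of at least one.

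**Limitations** Like (2), our result concerns on-policy reference trajectories in the limit of infinite data. The instances in Proposition 2 have growing dimension, so smaller constants may be possible in a fixed dimension.

## 4 Illustrative Examples

Each of the two discrepancies is visible on a scalar system. Let the environment start at $0$ and stay there, and let $r(s,a)=|s|$, so that $\eta=0$ and $L_r=1$. The policy noise $\xi$ is a uniform random sign, so $\bar\sigma_\pi=1$.

**Contracting Model** Take $\tilde f(s,a)=a/2$ and the policy $a=\xi$, so that $L_f=1/2$ and $L_\pi=0$. Then $s_{t+1}=(\xi_t-\hat\xi_t)/2$ and $\mathbb E|s_{t+1}|=1/2$. For $\gamma=1/2$ and $T=3$, the error is $7/16$, while the right-hand side of (2) is $\sqrt6/8<5/16$.

**Expanding Model** Take $\tilde f(s,a)=2a$ and the policy $a=2s+\xi$, so that $L_f=L_\pi=2$. Then $s_{t+1}=4s_t+2(\xi_t-\hat\xi_t)$, and Jensen's inequality gives $\mathbb E|s_T|\ge4^{T-1}\mathbb E|s_1|=4^T/2$. For $\gamma=0.9$, the error is at least $3.6^T/2$. The right-hand side of (2) is $20\sqrt{10T}\,(\sqrt8)^T$, which is smaller at $T=30$.

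In both examples, the constants are the same for every Wasserstein order and for the sum, Euclidean and maximum norms on $\mathcal S\times\mathcal A$. The failure of (2) is thus independent of these conventions.

## 5 Conclusion

We have derived the on-policy error bound for OPC from one averaging lemma and one recursion. The argument recovers the published inequality for all Lipschitz constants for which it is valid, corrects its growth rate for the others, and identifies the exact worst-case error.

# Supplementary Material

## A Theoretical Analysis

### A.1 Proof of Theorem 1

**Lemma 1 (Averaging over the Policy).** *If $g:\mathcal S\times\mathcal A\to\mathbb R^d$ is $L$-Lipschitz, then $\bar g(s)=\mathbb E_{a\sim\pi(\cdot\mid s)}[g(s,a)]$ is $\lambda L$-Lipschitz.*

*Proof.* The expectation exists by (A3). For any coupling $(a,a')$ of $\pi(\cdot\mid s)$ and $\pi(\cdot\mid s')$, Jensen's inequality gives

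$$
\|\bar g(s)-\bar g(s')\|^2\le\mathbb E\|g(s,a)-g(s',a')\|^2\le L^2\big(\|s-s'\|^2+\mathbb E\|a-a'\|^2\big).
$$

Take the infimum over couplings and apply (A2). ∎

*Proof of Theorem 1.* Write $z_t=(s_t,a_t)$, $\hat z_t=(\hat s_t,\hat a_t)$ and $D_t=\mathbb E\|s_t-\hat s_t\|^2$. By Lemma 1 for the identity map, $m(s)=\mathbb E_{a\sim\pi(\cdot\mid s)}[(s,a)]$ is $\lambda$-Lipschitz. Given $(s_t,\hat s_t)$, the vectors $z_t-m(s_t)$ and $\hat z_t-m(\hat s_t)$ are independent and centered. All cross terms therefore vanish when we expand the square:

$$
\begin{aligned}
\mathbb E\big[\|z_t-\hat z_t\|^2\mid s_t,\hat s_t\big]
&=\|m(s_t)-m(\hat s_t)\|^2+\operatorname{tr}\Sigma_\pi(s_t)+\operatorname{tr}\Sigma_\pi(\hat s_t)\\
&\le\lambda^2\|s_t-\hat s_t\|^2+2\bar\sigma_\pi^2.
\end{aligned}
$$

By (1), $s_{t+1}-\hat s_{t+1}=\tilde f(z_t)-\tilde f(\hat z_t)$, so $D_{t+1}\le K^2D_t+2L_f^2\bar\sigma_\pi^2$. Since $D_0=0$,

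$$
D_t\le2L_f^2\bar\sigma_\pi^2\sum_{k=0}^{t-1}K^{2k}.\tag{5}
$$

In particular, $z_t-\hat z_t$ is integrable, and hence so is $r(z_t)$. Averaging each reward over its action and applying Lemma 1 to $r$ yields

$$
|\eta-\tilde\eta|\le\sum_{t=0}^T\gamma^t\,\mathbb E|\bar r(\hat s_t)-\bar r(s_t)|\le\lambda L_r\sum_{t=0}^T\gamma^t\sqrt{D_t}.\tag{6}
$$

Inserting (5) proves (3), because $C_1=\sqrt2\,\lambda L_fL_r$. The inner sum in (3) is at most $TC_\star^{2T}$ and $\sum_t\gamma^t\le1/(1-\gamma)$, which proves (4). ∎

### A.2 Proof of Proposition 1

Let $\mathcal S=\mathcal A=\mathbb R$, and let the environment start at $0$ and stay there. For $\alpha\ge0$ and $\beta>0$ with $\alpha^2+\beta^2=L_f^2$, define the model, reward and policy by

$$
\tilde f(s,a)=\alpha s+\beta a,\qquad r(s,a)=L_r|s|,\qquad a=L_\pi s+\bar\sigma_\pi\xi,
$$

where $\xi$ is a uniform random sign. Assumptions (A1) and (A3) are immediate, and (A2) follows by using the same $\xi$ at both states. We have $\eta=0$. With $\kappa=\alpha+\beta L_\pi$, (1) becomes

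$$
s_{t+1}=\kappa s_t+\beta\bar\sigma_\pi(\xi_t-\hat\xi_t).
$$

Thus $\mathbb E|s_1|=\beta\bar\sigma_\pi$, and Jensen's inequality conditionally on $s_t$ gives $\mathbb E|s_{t+1}|\ge\kappa\,\mathbb E|s_t|$. It follows that

$$
|\eta-\tilde\eta|\ge L_r\beta\bar\sigma_\pi\sum_{t=1}^T\gamma^t\kappa^{t-1}.\tag{7}
$$

Since $C_2<C_\star$, at least one of the following cases applies.

**Case $C_2<1$.** Choose $(\alpha,\beta)=(0,L_f)$ and any $\gamma\in(0,1)$. The first term in (7) is positive and independent of $T$, while the right-hand side of (2) tends to zero.

**Case $C_2<K$.** Here $L_\pi>0$, since otherwise $C_2=K$. Choose $(\alpha,\beta)=(L_f/\lambda)(1,L_\pi)$, so that $\kappa=K$, and take $\gamma\in(C_2/K,1)$. The last term in (7) is a fixed positive multiple of $(\gamma K)^T$, and $(\gamma K)^T/(C_2^T\sqrt T)\to\infty$. ∎

### A.3 Proof of Proposition 2

Theorem 1 gives the upper bound. For the lower bound, we construct a model that stores the action noise of each step in separate coordinates.

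Fix $n\ge2$. A state $s=(s^1,\dots,s^T)$ consists of $T$ blocks in $\mathbb R^n$, and an action is a pair $a=(u,v)\in\mathbb R^{nT}\times\mathbb R^n$. The environment starts at $0$ and stays there. With $y=(s+L_\pi u)/\lambda$, define

$$
\tilde f(s,a)=L_f\,(v,y^1,\dots,y^{T-1}),\qquad r(s,a)=L_r\|y\|.
$$

The map $(s,u)\mapsto y$ is linear, and $\|y\|^2\le\|s\|^2+\|u\|^2$ by the Cauchy–Schwarz inequality. This gives (A1). The policy sets $u=L_\pi s$ and draws $v$ uniformly from $\{\bar\sigma_\pi e_1,\dots,\bar\sigma_\pi e_n\}$, where the $e_i$ are the standard basis vectors. Using the same $v$ at two states gives (A2), and $\|v\|=\bar\sigma_\pi$ gives (A3).

Under this policy, $y=\lambda s$. Hence $\eta=0$, the simulated reward is $\lambda L_r\|s_t\|$, and

$$
s_{t+1}=\big(L_f(v_t-\hat v_t),\,Ks_t^1,\dots,Ks_t^{T-1}\big).
$$

Starting from $s_0=0$, we obtain for $t\le T$ that

$$
\|s_t\|^2=L_f^2\sum_{k=0}^{t-1}K^{2k}\,\|v_{t-1-k}-\hat v_{t-1-k}\|^2.
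$$

With probability $(1-1/n)^T$, the two rollouts select different basis vectors at every step $j<T$. On this event, $\|v_j-\hat v_j\|^2=2\bar\sigma_\pi^2$ for all these steps, and the discounted sum of simulated rewards equals $U_T$. Rewards are nonnegative, so $\tilde\eta-\eta\ge(1-1/n)^TU_T$. Letting $n\to\infty$ completes the proof. ∎

### A.4 Other Wasserstein Orders

Inequality (4), and with it (2) for $C_2\ge C_\star$, remains valid if (A2) is assumed only for $W_1$. Since $W_1\le W_q$, this covers every order $q\ge1$.

*Proof.* The means of two distributions differ by at most their $W_1$-distance. Hence $m$ is still $\lambda$-Lipschitz, and (5) is unchanged. For any coupling $(a,a')$ as in Lemma 1,

$$
|\bar r(s)-\bar r(s')|\le L_r\big(\|s-s'\|+\mathbb E\|a-a'\|\big),
$$

so $\bar r$ has Lipschitz constant at most $(1+L_\pi)L_r\le\sqrt2\,\lambda L_r$. Thus (6) loses at most a factor $\sqrt2$, and

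$$
|\eta-\tilde\eta|\le\sqrt2\,\bar\sigma_\pi C_1C_\star^T\sum_{t=0}^T\gamma^t\sqrt t.
$$

The weights $\gamma^t$ are nonincreasing, so pairing $t$ with $T-t$ shows that $\sum_{t=0}^Tt\gamma^t\le\frac T2\sum_{t=0}^T\gamma^t$. The Cauchy–Schwarz inequality then gives $\sum_{t=0}^T\gamma^t\sqrt t\le\sqrt{T/2}\,/(1-\gamma)$, which proves (4). ∎
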